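\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathbf{A}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\ES}{\mathit{ES}_{\mathbf{A}}}

\begin{document}

\title{Approximating Well-Founded Justification and\\
Well-Founded Domination: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Drescher and Walsh use dominators in the support flowgraph of a normal logic
program to approximate well-founded justification (WFJ) and well-founded
domination (WFD) in linear time. Their main result concerns body-saturated,
conflict-free and unfounded-free assignments: the method is sound, it is exact
for unary programs, and it covers backward loop inference for component-unary
programs. We prove this by one short argument about paths, which treats atoms
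and bodies together and needs no cuts. The original theorem statements require
a correction, which we supply and which leaves this result intact. Two further
claims, on loop domination and on domain consistency for reachability, are
false. We give counterexamples and prove both under an additional assumption.
\end{abstract}

\section{Introduction}
An ASP solver can reason about unfounded sets in two directions. If a set of
atoms has lost all external support, its members are false. Conversely, if one
of its members is true, then whatever is indispensable for its external support
is true. The second inference is called well-founded justification (WFJ) when
it derives a body~\cite{gs06}, and well-founded domination (WFD) when it
derives an atom~\cite{dw13}. The restrictions to loops are backward loop
inference (BL) and loop domination (LD).

Drescher and Walsh~\cite{dw13} proposed to read these inferences off the
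dominators of a flowgraph. Their main result is that, once the usual forward
propagation has ended without conflict, this linear-time method makes only WFJ
and WFD inferences, makes all of them in unary programs, and makes all BL
inferences in component-unary programs. Their proof, the only one we know,
introduces two kinds of cuts, proves a lemma for each, and constructs further
cuts for the completeness statements. Bodies and atoms are handled separately.

In this paper, we replace that development by a proof of two paragraphs
(Theorem~\ref{thm:main}), from which the result follows directly
(Theorem~\ref{thm:dom}). Both paragraphs inspect a single rule. For soundness
we extend a path by that rule, and for completeness we take the rule by which a
path first enters a set. The choice of set matters here. Theorems~1--6
of~\cite{dw13} make an assertion about \emph{every} set of dominated atoms
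that contains a true atom (or every such loop), and in that form they are
false. The assertion holds for the set of \emph{all} dominated atoms, which
licenses the same inference.

Two additional claims of~\cite{dw13} cannot be rescued by rewording.
Dominators do not simulate LD in all component-unary programs, and the
inferences above do not always achieve domain consistency on reachability. We
refute both. We then prove the first for atoms in the component of the loop,
and the second, with a modified flowgraph, when no edge known to be present
joins two undecided nodes.

\section{Preliminaries}
A \emph{(normal) logic program}~$\Pi$ is a finite set of rules
$h\leftarrow\gamma$. The \emph{head}~$h$ is an atom, and the
\emph{body}~$\gamma$ consists of a set~$\gamma^+$ of atoms and of the default
negations of a set~$\gamma^-$ of atoms. In examples, an atom~$z$ is
\emph{free} if it is defined by $z\leftarrow\naf z'$ and
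$z'\leftarrow\naf z$ for a new atom~$z'$.

The \emph{dependency graph} has the atoms and bodies of~$\Pi$ as nodes, and
edges $z\to\gamma$ and $\gamma\to h$ for every rule $h\leftarrow\gamma$, with
$z$ ranging over~$\gamma^+$. A \emph{component} is a strongly connected
component of this graph, and $scc(\gamma)$ is the set of atoms in the component
of~$\gamma$. A \emph{loop} is a non-empty set~$L$ of atoms in which each member
reaches every other by a path whose atoms all lie in~$L$. The program is
\emph{unary} if $|\gamma^+|\le1$ for all bodies~$\gamma$, and
\emph{component-unary} if $|\gamma^+\cap scc(\gamma)|\le1$ for all
bodies~$\gamma$.

An \emph{assignment}~$\A$ is a set of literals $\T x$ and $\F x$, which declare
the atom or body~$x$ \emph{true} and \emph{false}, respectively. It is
\emph{conflict-free} if nothing is both true and false. It is
\emph{body-saturated} if every body~$\gamma$ with a false atom in~$\gamma^+$ or
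a true atom in~$\gamma^-$ is false. The remaining \emph{external support} of a
set~$U$ of atoms is
\[
\ES(U)=\{\gamma \mid (h\leftarrow\gamma)\in\Pi,\ h\in U,\
\gamma^+\cap U=\emptyset,\ \gamma\text{ is not false}\}.
\]
The set~$U$ is \emph{unfounded} if $\ES(U)=\emptyset$, and $\A$ is
\emph{unfounded-free} if all members of unfounded sets are false.

Unit propagation (UP) acts on the usual clauses stating that a body is the
conjunction of its members and an atom is the disjunction of its bodies. Its
fixpoints are body-saturated. Well-founded negation (WFN) makes the members of
unfounded sets false, so its fixpoints are unfounded-free. From a set~$U$ that
contains a true atom,
\begin{itemize}
\item WFJ infers $\T\beta$ for a body~$\beta$ if $\ES(U)=\{\beta\}$, and
\item WFD infers $\T p$ for an atom~$p$ if $p\in\gamma^+$ for all
$\gamma\in\ES(U)$.
\end{itemize}
Forward loop inference (FL), BL and LD are the restrictions of WFN, WFJ and WFD
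to loops. One notion covers the premises of both WFJ and WFD.

\begin{definition}
A set~$U$ of atoms \emph{depends on} an atom or body~$x$ if every
$\gamma\in\ES(U)$ satisfies $x=\gamma$ or $x\in\gamma^+$.
\end{definition}

\section{Dominators in the Support Flowgraph}
We use the flowgraph of~\cite{dw13}. For a body~$\gamma$, let
$\phi(\gamma)=\gamma^+\cap scc(\gamma)$ if this set is non-empty, and
$\phi(\gamma)=\gamma^+$ otherwise.

\begin{definition}
The \emph{support flowgraph} of~$\Pi$ and~$\A$ has as nodes the atoms, the
bodies, and a source~$\top$. Its edges are
\begin{enumerate}
\item $\gamma\to h$ for each rule $h\leftarrow\gamma$ whose body is not false,
\item $y\to\gamma$ for each atom $y\in\phi(\gamma)$ that is not false, and
\item $\top\to\gamma$ whenever $\phi(\gamma)=\emptyset$.
\end{enumerate}
A node~$x$ \emph{dominates} a node~$y$ if $x$ lies on every path from~$\top$
to~$y$. We write $D(x)$ for the set of atoms other than~$x$ that $x$ dominates.
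\end{definition}

\begin{theorem}\label{thm:main}
Let $\A$ be a body-saturated assignment for~$\Pi$, let $x$ be an atom or body,
and let $U$ be a set of atoms with $x\notin U$.
\begin{enumerate}
\item[(a)] $D(x)$ depends on~$x$.
\item[(b)] Suppose that $\Pi$ is unary, or that $\Pi$ is component-unary and
all atoms in $U\cup\{x\}$ lie in one component. If $U$ depends on~$x$, then
$U\subseteq D(x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\gamma\in\ES(D(x))$ with $\gamma\ne x$, and take a rule
$h\leftarrow\gamma$ with $h\in D(x)$. As $\gamma$ is not false, no atom
in~$\gamma^+$ is false, so $\gamma$ has a predecessor
$y\in\gamma^+\cup\{\top\}$. Every path from~$\top$ to~$y$, extended by
$y\to\gamma\to h$, contains~$x$. Since $x$ is neither $\gamma$ nor~$h$, it
dominates~$y$. In particular $y\neq\top$, so $y\in\gamma^+$. But $\gamma^+$ is
disjoint from~$D(x)$. Hence $x=y\in\gamma^+$.

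(b) Every rule $h\leftarrow\gamma$ with $h\in U$ satisfies
\begin{equation}\label{eq:single}
\phi(\gamma)=\{z\}\quad\text{for each } z\in\gamma^+\cap(U\cup\{x\}).
\end{equation}
This is immediate if $\Pi$ is unary. In the other case, $z$ and~$h$ share a
component, and the dependency edges $z\to\gamma\to h$ put $\gamma$ in it too,
so $\gamma^+\cap scc(\gamma)=\{z\}$. Now take any path from~$\top$ to an atom
of~$U$, and let $y\to\gamma\to h$ be its first entry into~$U$. Then $\gamma$ is
not false and $y\notin U$. If $\gamma=x$, the path contains~$x$. Otherwise,
since $U$ depends on~$x$, the set~$\gamma^+$ contains some $z\in U\cup\{x\}$.
By~\eqref{eq:single} we have $y=z$, and $y\notin U$ gives $y=x$. So $x$ lies on
the path in both cases. \qed
\end{proof}

In a unary program, then, $D(x)$ is the greatest set that does not contain~$x$
and depends on~$x$. Its subsets need not depend on~$x$.

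\begin{example}\label{ex:subset}
Consider the unary program
\[
p\leftarrow\qquad\quad q\leftarrow p\qquad\quad a\leftarrow q\qquad\quad
a\leftarrow a
\]
with all atoms and bodies true, as in its answer set. Both the atom~$p$ and the
body~$\{p\}$ dominate~$a$. The loop~$\{a\}$ depends on neither, because its
only external support is~$\{q\}$. The larger set $D(p)=D(\{p\})=\{q,a\}$
depends on both.
\end{example}

\paragraph{Correction.}
Theorems~1 and~4 of~\cite{dw13} imply that a set~$U$ with a true atom depends
on any body, or atom outside~$U$, that dominates all its members. The same
implication is one direction of their Theorems~2, 3, 5 and~6.
Example~\ref{ex:subset} refutes it in all six places: the proofs assume a cut
that separates exactly the atoms of~$U$ at the dominator, and there may be
none. Part~(a) is the implication with $U$ enlarged to~$D(x)$. Part~(b)
contains the other direction of their Theorems~2, 3 and~6 as stated there,
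since a loop lies in one component. We return to their Theorem~5 below.

\section{Well-Founded Justification and Domination}
The method of~\cite{dw13}, which we call DOM, infers $\T x$ for every atom or
body~$x$ such that $D(x)$ contains a true atom. Their main result now follows.

\begin{theorem}\label{thm:dom}
Let $\A$ be a body-saturated, conflict-free and unfounded-free assignment
for~$\Pi$.
\begin{enumerate}
\item Every literal inferred by DOM is inferred by WFJ or WFD.
\item If $\Pi$ is unary, DOM infers exactly the literals inferred by WFJ
or WFD.
\item If $\Pi$ is component-unary, DOM infers every literal inferred by BL. It
also infers every $\T p$ that LD infers from a loop in the component of~$p$.
\item The literals that DOM infers from~$\A$ can be listed in time
$\mathcal{O}(|\Pi|)$, where $|\Pi|$ is the size of the program.
\end{enumerate}
\end{theorem}

\begin{proof}
A set~$U$ with a true atom has $\ES(U)\ne\emptyset$. Hence WFJ or WFD infers
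$\T x$ from~$U$ if and only if $U$ depends on~$x$, and in that case
$x\notin U$. So item~1 is Theorem~\ref{thm:main}(a), and items~2 and~3 follow
from Theorem~\ref{thm:main}(b).

For item~4, note that the proof of~(a) also applies to a new isolated
node~$x$. It then shows that the atoms unreachable from~$\top$ form an
unfounded set, so all true atoms are reachable. The components, and with them
the flowgraph, can be computed in linear time~\cite{tarjan72}. So can the
dominator tree, that is, the tree on the reachable nodes in which the ancestors
of a node are its dominators~\cite{bgkrtw08,gt04}. One bottom-up pass lists the
proper ancestors of true atoms, other than~$\top$. \qed
\end{proof}

Theorem~5 of~\cite{dw13} claims all LD inferences in item~3. The restriction on
the component cannot be dropped, however.

\begin{example}
Consider the component-unary program with free atoms $p$ and~$c$ and the rules
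\[
a\leftarrow p,\,c\qquad\quad a\leftarrow p,\,\naf c\qquad\quad a\leftarrow a.
\]
The assignment $\{\T a,\T\{a\}\}$ is a fixpoint of UP and WFN, and LD infers
$\T p$ from the loop~$\{a\}$. DOM infers nothing, since the paths
\[
\top\to\{\naf c'\}\to c\to\{p,c\}\to a,\qquad
\top\to\{\naf p'\}\to p\to\{p,\naf c\}\to a
\]
have no inner node in common.
\end{example}

\section{Propagating Reachability}
The proof of the main result is complete. We now examine its application
in~\cite{dw13} to the constraint that $N$ is the set of nodes reachable from a
set~$S$ in a directed graph~$G$. Let the atoms $r_v$, $s_v$ and $e_{uv}$ stand
for $v\in N$, $v\in S$ and $(u,v)\in G$. The encoding has the rules
\[
r_v\leftarrow s_v\qquad\text{and}\qquad r_v\leftarrow r_u,\,e_{uv}
\]
for each potential start node~$v$ and each potential edge~$(u,v)$. We consider
only nodes that occur in these rules. In this section, $\Pi$ contains the
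encoding and has no other rule with a head~$r_v$.

A \emph{solution} is a triple $(G,S,N)$ that satisfies the constraint and
agrees with~$\A$ on the $r$-, $s$- and $e$-atoms. As in the proofs
of~\cite{dw13}, we read consistency in terms of these atoms: $\A$ is
\emph{domain consistent} if there is a solution, and each of these atoms that
is unassigned is true in one solution and false in another. Theorem~9
of~\cite{dw13} asserts that UP, FL, BL and LD achieve domain consistency. This
fails even for UP, WFN, WFJ and WFD.

\begin{example}\label{ex:reach}
Let the edges $(a,t)$, $(b,t)$, $(a,w)$ and $(b,w)$ be given as facts, and let
$a$ and~$b$ be the potential start nodes, with $s_a$ and $s_b$ free. Let $\A$
make $r_t$, the edge atoms and the empty body true, and assign nothing else.
Every solution reaches $a$ or~$b$, and therefore~$w$. So $\A$ is not domain
consistent.

Yet $\A$ is a fixpoint. The answer sets with $S=\{a\}$ and $S=\{b\}$ both agree
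with~$\A$, and they differ on every unassigned atom and body except~$r_w$. So
$\T r_w$ is the only new literal that a sound inference could add. WFN and WFJ
never make an atom true. WFD cannot add it, as $r_w$ occurs in no body. For the
same reason UP would need a true body of~$r_w$, and there is none.
\end{example}

To obtain a positive result, we modify the flowgraph by setting
$\phi(\{r_u,e_{uv}\})=\{r_u\}$ for all potential edges. The proof of
Theorem~\ref{thm:main}(a) uses only that $\phi(\gamma)$ is a subset
of~$\gamma^+$, so DOM remains sound. The proof of~(b) uses
only~\eqref{eq:single}.

\begin{theorem}\label{thm:reach}
Let $\A$ be a conflict-free fixpoint of UP, WFN, and DOM on the modified
flowgraph.
\begin{enumerate}
\item[(a)] If a set~$U$ of $r$-atoms contains a true atom and depends on~$x$,
then $x$ is true.
\item[(b)] If there is no true $e_{uv}$ with both $r_u$ and $r_v$ unassigned,
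then $\A$ is domain consistent.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) As before, $\ES(U)\neq\emptyset$ and $x\notin U$. If $x$ is a body or an
$r$-atom, then \eqref{eq:single} holds, so $U\subseteq D(x)$ and $x$ is true.
Otherwise, $x$ is an $s$- or $e$-atom and occurs in just one body~$\beta$ of
the encoding. Then $U$ depends on~$\beta$, so $\beta$ is true by the first
case, and $x$ is true by UP.

(b) Through the bodies, UP performs unit propagation on the clauses
$\neg s_v\lor r_v$ and $\neg r_u\lor\neg e_{uv}\lor r_v$. Let $x$ be an
unassigned $r$-, $s$- or $e$-atom, or a dummy symbol~$*$. Call an atom
\emph{available} if it is neither false nor~$x$. Let $R$ be the set of nodes
that can be reached from a potential start node using only available $s$-,
$e$- and $r$-atoms, and let $U$ be the set of available~$r_v$ with $v\notin R$.

Every body in $\ES(U)$ contains~$x$. Otherwise its atoms would all be
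available, any $r_u$ among them would have $u\in R$, and the node in its head
would lie in~$R$. For $x=*$, this makes $U$ unfounded and hence empty. For
$x\ne*$, part~(a) shows that $U$ has no true atom. In both cases $v\in R$
whenever $r_v$ is true.

Define a triple~$M_x$ as follows. Put $N=R$, let $S$ consist of the $v\in R$
with $s_v$ available, and let $G$ consist of the edges with $e_{uv}$ available,
except those that leave~$R$. This triple satisfies the constraint and makes all
unavailable atoms false. It respects every true~$r_v$, and thus, by UP, every
true~$s_v$. Suppose that it omits an edge with $e_{uv}$ true. Then $u\in R$ and
$v\notin R$, so $r_u$ is available and $r_v$ is not. If $r_v$ were false, UP
would make $r_u$ false. Hence $r_v=x$ is unassigned, and by UP $r_u$ is not
true. Both are then unassigned, contrary to the assumption. So $M_x$ is a
solution, and each unassigned atom~$x$ is false in~$M_x$.

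In $M_*$, the set~$R$ consists of all~$v$ with $r_v$ not false. So $M_*$ makes
every unassigned~$r_v$ true and, by UP, every unassigned~$s_v$. It makes an
unassigned~$e_{uv}$ true unless $r_v$ is false and $r_u$ is not. In that case
$r_u$ is unassigned by UP, and $e_{uv}$ is true in~$M_{r_u}$. \qed
\end{proof}

The assumption in~(b) holds, for instance, whenever $N$ is fixed.
Example~\ref{ex:reach} shows that it cannot be omitted.

\section{Related Work}
WFJ and BL come from the tableau calculi of Gebser and Schaub~\cite{gs06}. The
support flowgraph, the use of its dominators, WFD, LD and the two program
classes as used here are due to Drescher and Walsh~\cite{dw13}. Our
contribution is the shorter proof, together with the corrections and
Theorem~\ref{thm:reach}.

Two known ideas lie behind Theorem~\ref{thm:main}. The first is that
derivability in a unary Horn program is reachability from an added source.
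Lonc and Truszczy\'nski~\cite{lt01} use this to compute the well-founded
semantics. The second is that a set with a single external support becomes
unfounded when that support is removed. It underlies the procedure of Chen, Ji
and Lin~\cite{cjl13} for loops with at most one external support rule, and the
view of WFJ as failed-literal detection in~\cite{dw13}. In constraint
programming, Quesada et al.~\cite{qvdc06} had earlier used dominators to
propagate a reachability constraint.

\section{Conclusions}
The link between dominators and external support rests on two facts about
body-saturated assignments. The set of all atoms strictly dominated by~$x$
depends on~$x$, and under condition~\eqref{eq:single} a path can enter a set
that depends on~$x$ only through~$x$. These facts give the soundness of the
dominator method, its exactness on unary programs, and its coverage of BL on
component-unary programs. Coverage of LD and domain consistency on reachability
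hold under the additional assumptions we have stated, and fail in general.

\end{document}
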